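# Three Curves and Two Averages: A Short Proof of the Regret Rate for Pricing in a Changing Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices a product for $T$ periods against an unknown linear demand curve whose parameters have quadratic variation at most $B$. Keskin and Zeevi showed that the best achievable regret is of order $B^{1/3}T^{2/3}$. We give a short, self-contained proof of both halves of this result, for their policies and with no logarithmic loss. The lower bound follows from the arithmetic–geometric mean inequality, applied pointwise to the likelihoods of three demand curves. The upper bounds follow from the variance of a weighted average and a telescoping sum. The same ideas give short proofs for bursty and rapidly changing environments.

*Key words:* dynamic pricing, changing environment, quadratic variation, minimax regret, elementary proof.

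## 1. Introduction.

### 1.1. Background and overview.

Consider an online retailer who learns its customers' price sensitivity by occasionally posting test prices. Each test sacrifices some revenue. If the market drifts, the results of old tests become misleading, so the retailer must keep paying for new ones. How much revenue is necessarily lost?

Keskin and Zeevi [12] answered this question for linear demand with a budget $B$ on the quadratic variation of the parameters. Their main result consists of three statements (Theorems 1–3 in [12]):

- Every policy has regret at least of order $B^{1/3}T^{2/3}$.
- Moving window and decaying weights policies have regret $O(T^{2/3})$ without knowing $B$.
- A moving window policy tuned to $B$ has regret $O(B^{1/3}T^{2/3})$.

This paper proves these statements by elementary means.

### 1.2. Main contributions and qualitative insights.

**Three curves instead of two.** The lower bound in [12] compares two demand curves. It computes a Kullback–Leibler divergence, relates it to regret, converts prices into hypothesis tests, and invokes a bound on the error of such tests. We add a third curve, the mirror image of the second about the first, and all four steps become unnecessary. On a sample path where prices stay near the optimum of the middle curve, the two outer likelihoods add up to at least the middle one. The regret bound is then an inequality between integrands (Lemma 1).

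**Two averages instead of a regression.** The upper bounds in [12] rest on an eigenanalysis of weighted information matrices and an exponential inequality for vector martingales. But the policies fit a line to data from just two prices, and the fitted line passes through the two average demands. We therefore need only the mean and variance of a scalar average. One estimate (Lemma 2) covers all three policies, and it requires finite variance rather than exponential moments.

**Scope.** The rates, the policies and the theorem numbers are those of [12]. Our contribution is the proofs, which use no result from [12] or from the other papers cited. We make explicit two conditions that appear in [12] only inside the proofs. The lower bound needs an assumption on the noise, which is Gaussian there and here. The constant in the $B^{1/3}T^{2/3}$ upper bound cannot be uniform over budgets much smaller than $T^{-1/2}$. Section 6 shows that neither qualification can be dropped.

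**Organization of the paper.** After a review of earlier work, Section 2 sets up the model and Section 3 presents the main result. Sections 4 and 5 treat bursty and rapid changes, and Section 6 discusses the assumptions. Appendices A and B contain the entire proof of the main result. Appendices C and D prove the extensions.

### 1.3. Related literature.

Lower bounds in pricing often exploit an *uninformative price*, at which all candidate demand curves cross; see Broder and Rusmevichientong [3] and Harrison et al. [6]. We take from [12] both the rotation of a demand line about its optimal price and the repetition of a hard instance over cycles. Besbes et al. [1] use such repetition in non-stationary stochastic optimization.

The proofs we know of complete the argument with a statistical inequality. In [3, 12] it is a divergence bound for two-point testing [14, Theorem 2.2], and Javanmard [8] follows the method of [12]. The static analysis in [11] uses the van Trees inequality. Jiang and Zhao [9] recently used Assouad's lemma for a contextual generalization, whose rate includes the $T^{1/2}$ term that appears in Theorem 1 below.

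Our replacement for that step borrows a classical device. Averaging the likelihood ratios of two opposite shifts is the usual proof of the Gaussian shift inequality for symmetric sets; see Borell [2] and Hoffmann-Jørgensen et al. [7]. A reference instance with two opposite perturbations is also a familiar design in bandit problems; see, e.g., Mayo [13]. We observe that in pricing, the squared length of the shift is proportional to the seller's realized loss. The classical device therefore bounds regret directly, one sample path at a time. We have not seen this argument elsewhere.

Regarding upper bounds, den Boer [4] studies the mean squared error of sliding window and discounted averages when price sensitivity is known. Our use of averages is in the same spirit. The superadditivity of variation, which makes our sum telescope, is standard; see Friz and Victoir [5, Chapter 5]. Kleinberg and Leighton [10] gave early regret bounds for posted prices in a fixed environment. At the other end of this literature, the policy of [9] adapts to an unknown budget and an unknown type of change, up to logarithmic factors. We do not address that question.

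## 2. Problem formulation.

**Basic model elements.** In periods $t=1,\dots,T$ the seller posts a price $p_t\in[\ell,u]$, where $0<\ell<u$, and observes
$$D_t=d(p_t,\theta_t)+\epsilon_t,\qquad\text{where } d(p,\theta):=\alpha+\beta p\ \text{ for }\theta=(\alpha,\beta).$$
The shocks $\epsilon_t$ are i.i.d. with mean zero and finite variance $\sigma^2$. The unknown sequence $\boldsymbol\theta=(\theta_1,\dots,\theta_T)$ is nonrandom and takes values in a compact rectangle $\Theta\subset\mathbb R\times(-\infty,0)$. Expected revenue $r(p,\theta)=p\,d(p,\theta)$ is maximized at $\varphi(\theta)=-\alpha/(2\beta)$, which is assumed to lie in $(\ell,u)$ for every $\theta\in\Theta$.

**Changing demand environment.** The quadratic variation up to period $t$ is
$$V_{\boldsymbol\theta}(t):=\max_{K\ge1,\ 1\le t_0<\dots<t_K\le t}\ \sum_{k=1}^K\|\theta_{t_k}-\theta_{t_{k-1}}\|^2,$$
with $V_{\boldsymbol\theta}(t):=0$ for $t\le1$. Let $\lambda$ be the squared diameter of $\Theta$. Since $V_{\boldsymbol\theta}(T)\le\lambda T$ always holds, Section 3 considers budgets $0<B\le\lambda T$, as in [12].

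**Pricing policies and performance metric.** A policy $\pi$ specifies each $p_t$ as a measurable function of $D_1,\dots,D_{t-1}$. Its expected normalized loss is
$$\Delta^\pi_{\boldsymbol\theta}(T):=\mathbb E\sum_{t=1}^T\left(1-\frac{r(p_t,\theta_t)}{r(\varphi(\theta_t),\theta_t)}\right)=\mathbb E\sum_{t=1}^T\frac{(p_t-\varphi(\theta_t))^2}{\varphi(\theta_t)^2}.\tag{2.1}$$
The second form follows from $r(p,\theta)=\beta(p^2-2p\varphi(\theta))$. We call the $t$th summand the *loss* in period $t$; it is at most $(u/\ell)^2$. The *regret* of $\pi$ is
$$\mathcal R^\pi(T,B):=\sup\{\Delta^\pi_{\boldsymbol\theta}(T):V_{\boldsymbol\theta}(T)\le B\}.$$

We write $\wedge$ and $\vee$ for minimum and maximum. Unless stated otherwise, constants depend only on $\Theta,\ell,u,\sigma$ and, in upper bounds, on the policy parameters $x_1,x_2,\kappa,\mu$ introduced below.

## 3. Analysis of the constant-budget problem.

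### 3.1. A lower bound on regret.

In this subsection the shocks are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $\Theta$ has nonempty interior. The proof in [12] makes the same assumption on the shocks, and needs $\Theta$ to contain particular points.

**Theorem 1. (lower bound on regret)** *There is a constant $c>0$ such that, for every policy $\pi$, every $T\ge1$ and every $0<B\le\lambda T$,*
$$\mathcal R^\pi(T,B)\ge c\,\big(B^{1/3}T^{2/3}\vee T^{1/2}\big).$$

To construct the three curves, fix an interior point $y_0=(\alpha_0,\beta_0)$ of $\Theta$ and put $q=\varphi(y_0)$. Choose $h_0>0$ with $y_0\pm h_0(-q,1)\in\Theta$. For $0<h\le h_0$ let $y_\pm:=y_0\pm h(-q,1)$. Since $\alpha_0=-2\beta_0q$,
$$d(p,y_\pm)=d(p,y_0)\pm h(p-q),\qquad |\varphi(y_\pm)-q|=\frac{hq}{2|\beta_0\pm h|}\ge\gamma h,\tag{3.1}$$
where $\gamma:=\ell/(2\max_\Theta|\beta|)$.

**Lemma 1. (three-curve inequality)** *Fix a policy, a block of periods $I=\{\tau+1,\dots,\tau+N\}$, and the earlier parameters $\theta_1,\dots,\theta_\tau$. There is $y\in\{y_-,y_0,y_+\}$ such that, if $\theta_t=y$ throughout $I$, then*
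$$\mathbb E\sum_{t\in I}(p_t-\varphi(y))^2\ \ge\ \frac13\left(\frac{\sigma^2}{h^2}\wedge\frac{\gamma^2h^2N}{2}\right).$$

**Rough proof sketch.** On a path where prices stray from $q$, the seller loses under $y_0$. On a path where they stay near $q$, the seller loses under both $y_+$ and $y_-$, and the path is at least as likely under these two combined as under $y_0$. For the theorem, nature repeats this construction over $K$ cycles. It spends a budget of order $Kh^2$ and causes a loss of order $(K/h^2)\wedge(Th^2)$. Taking $h^2$ of order $(B/T)^{1/3}$ and $K$ of order $Th^4$ gives the rate.

### 3.2. Least squares with two test prices.

The policies of [12] have a common form. Fix distinct prices $x_1,x_2\in[\ell,u]$ and disjoint nonrandom sets of test periods $\mathcal X_1,\mathcal X_2$, with union $\mathcal X$. In a period $t\in\mathcal X_i$ the price is $x_i$. In a period $t\notin\mathcal X$ the seller uses weights $w_{ts}\ge0$ (written $w^{t-1}_s$ in [12]) to compute
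$$\hat\theta_t\in\arg\min_{\theta\in\mathbb R^2}\sum_{s\in\mathcal X,\ s<t}w_{ts}\big(D_s-d(p_s,\theta)\big)^2.\tag{3.2}$$
The price is then $\varphi(\vartheta_t)$, where $\vartheta_t$ is the point of $\Theta$ nearest to $\hat\theta_t$. Ties in (3.2) may be broken in any measurable way.

Define the total weight at price $x_i$ and, when it is positive, the corresponding average demand:
$$W_{ti}:=\sum_{s\in\mathcal X_i,\ s<t}w_{ts},\qquad \bar D_{ti}:=\sum_{s\in\mathcal X_i,\ s<t}\frac{w_{ts}}{W_{ti}}\,D_s .$$

**Lemma 2. (tracking bound)** *Let the weights be nonrandom, let $L$ be a positive integer, and let $\omega>0$. Suppose that all but at most $N_0$ periods $t\le T$ lie outside $\mathcal X$ and satisfy:*

*(i) $w_{ts}=0$ whenever $t-s>L$;*

*(ii) for $i=1,2$, $W_{ti}>0$ and $w_{ts}\le\omega W_{ti}$ for all $s\in\mathcal X_i$ with $s<t$.*

*Then, with $C_0$ depending only on $\Theta,\ell,u,x_1,x_2$,*
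$$\Delta^\pi_{\boldsymbol\theta}(T)\le C_0\big(N_0+\sigma^2\omega T+L\,V_{\boldsymbol\theta}(T)\big).$$

The three terms are the costs of testing, of noise and of outdated data. For each policy below, $\omega$ is of order $1/n$ and $L$ is of order $n^2$, where $n$ is a tuning parameter.

### 3.3. Unknown variation budget: first-order optimal policies.

Let $\kappa\ge2$, $n=\lceil\kappa T^{1/3}\rceil$ and $\mathcal X_i=\{kn+i:k\ge0\}$. The *moving window policy* $M(\kappa,x_1,x_2)$ uses
$$w_{ts}=\mathbb I\{t-s\le n^2+1\}.\tag{3.3}$$
For $0<\mu\le1$, the *decaying weights policy* $W(\mu,\kappa,x_1,x_2)$ gives both tests $s\in\{kn+1,kn+2\}$ the weight
$$w_{ts}=\left(1-\frac{a-\rho\,a^{1-\mu}}{n^2}\right)_+^{1/\mu},\qquad a:=t-1-(kn+2).\tag{3.4}$$
Here $\rho=1$; Section 5 uses other values $\rho\in(0,1]$. The *age* $a$ is a nonnegative integer, because $s<t$ and $t\notin\mathcal X$.

**Theorem 2. (first-order optimality)** *For $\pi=M(\kappa,x_1,x_2)$ and for $\pi=W(\mu,\kappa,x_1,x_2)$, there is a constant $C$ such that $\mathcal R^\pi(T,B)\le C(1+B)T^{2/3}$ for all $T$ and $B$.*

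**Discussion.** The weights (3.4) vanish once the age exceeds a constant multiple of $n^2$. Both policies therefore have finite windows, and one argument covers them.

### 3.4. Known variation budget: rate optimal policies.

Let $\kappa\ge2\lambda^{1/3}$ and $n=\lceil\kappa(T/B)^{1/3}\rceil$, so that $n\ge2$. The policy $M_B(\kappa,x_1,x_2)$ divides time into blocks of $n^2$ periods. It charges $x_1$ in the first $n$ periods of each block and $x_2$ in the next $n$. In all other periods it uses the weights (3.3).

**Theorem 3. (rate optimality)** *For $\pi=M_B(\kappa,x_1,x_2)$ there is a constant $C$ such that, for all $T\ge1$ and $0<B\le\lambda T$,*
$$\mathcal R^\pi(T,B)\le C\big(1+(B^2T)^{-1/3}\big)\,B^{1/3}T^{2/3}.$$

The factor in parentheses is at most $1+B^{-2/3}$, which gives the bound of [12] for each budget and all horizons. It is at most $2$ whenever $B\ge T^{-1/2}$. Thus Theorems 1 and 3 match, with constants independent of both $B$ and $T$, throughout $T^{-1/2}\le B\le\lambda T$.

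## 4. Learning and detection of bursty changes.

Suppose that any two distinct values of $\boldsymbol\theta$ are at least $\delta>0$ apart. Let $\mathcal R^\pi(T,B,\delta)$ denote the regret over such sequences. In this section only, assume as in [12] that the shocks have a finite moment generating function near zero. Then there are $x_0,v>0$ with $\mathbb Ee^{x\epsilon_t}\le e^{vx^2/2}$ for $|x|\le x_0$. Put
$$\eta=\frac{|x_1-x_2|\,\delta}{8(1\vee x_1\vee x_2)},\qquad \kappa=\frac{(6/x_0)\vee(12v)}{\eta\wedge\eta^2},\qquad n=\lceil\kappa T^{1/2}\rceil,\qquad m=\lceil\kappa\log T\rceil .$$

The *detection policy* $D(\eta,\kappa,x_1,x_2)$ of [12] works in cycles of $n$ periods. Each cycle opens with $m$ tests at $x_1$ followed by $m$ tests at $x_2$. Let $A_{ik}$ be the average demand in the tests at $x_i$ in cycle $k$.

Consecutive cycles are grouped into *epochs*. Cycle $k$ raises an *alarm* if $|A_{ik}-A_{ik'}|>\eta$ for some $i$ and some earlier cycle $k'$ of the current epoch. In that case a new epoch begins with cycle $k+1$. Outside the tests, the policy uses (3.2) with weight one on the tests of the current epoch and weight zero on all others.

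**Theorem 4. (near-optimality of the detection policy)** *For $\pi=D(\eta,\kappa,x_1,x_2)$ and all $T\ge3$, we have $\mathcal R^\pi(T,B,\delta)\le C\,T^{1/2}\log T$, where $C$ may also depend on $B,\delta,x_0,v$.*

We do not track the dependence of $C$ on $\delta$, which is the subject of Remark 3 in [12].

## 5. Rapidly changing demand environments.

Now let the budget be $BT^\nu$, with $B>0$ and $\nu\in[0,1]$. The policies $M_\nu$ and $W_\nu$ of [12] are those of Section 3.3 with $n=\lceil\kappa T^{(1-\nu)/3}\rceil\ge2$ and $\rho=T^{-2\mu\nu}$.

**Theorem 5. (lower bound on regret)** *In the setting of Section 3.1, every policy satisfies $\mathcal R^\pi(T,BT^\nu)\ge c\,(B\wedge\lambda)^{1/3}\,T^{(2+\nu)/3}$ for all $T\ge1$.*

**Theorem 6. (first-order optimality)** *Both $M_\nu$ and $W_\nu$ satisfy $\mathcal R^\pi(T,BT^\nu)\le C(1+B)\,T^{(2+\nu)/3}$, with $C$ independent of $T$, $B$ and $\nu$.*

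## 6. Concluding remarks.

**The noise in the lower bound.** The proof of Lemma 1 uses only one property of the shock density $g$:
$$g(z+e)\,g(z-e)\ge g(z)^2\exp(-e^2/\sigma^2)\qquad\text{for all } z,e\in\mathbb R.$$
This holds, with another constant in place of $\sigma^2$, for every positive, twice continuously differentiable density with $(\log g)''$ bounded below. Theorem 1 therefore extends to logistic shocks, for example.

It does not extend to all light-tailed shocks. Suppose $\epsilon_t=\pm\sigma$ with equal probability and $\sigma>\max_{p,\theta}|d(p,\theta)|$. The sign of $D_t$ reveals $\epsilon_t$, so the seller can subtract it. Use the test sets of Section 3.3 with $n=1+\lceil T^{1/2}\rceil$, and put weight only on the latest pair of tests. Lemma 2, applied with no noise, $N_0=2\lceil T/n\rceil$ and $L=n$, gives regret $O((1+B)T^{1/2})$.

**Very small budgets.** By Theorem 1, regret under Gaussian noise is at least $cT^{1/2}$ however small $B$ is. Hence no policy has regret at most $CB^{1/3}T^{2/3}$ with a single constant $C$ as $B^2T\to0$. In [12], the restriction on $B$ enters implicitly when test periods are counted in inequality (B.16).

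## Appendix A: Proof of Theorem 1.

**Proof of Lemma 1.** For $i\in\{-,0,+\}$, let $f_i$ be the density of $(D_1,\dots,D_{\tau+N})$ when $\theta_t=y_i$ on $I$, and put
$$S_i:=\sum_{t\in I}(p_t-\varphi(y_i))^2 .$$
The policy makes each $p_t$ a fixed function of the demands, so $f_i$ and $S_i$ are functions on $\mathbb R^{\tau+N}$. Explicitly, $f_i=\prod_{t\le\tau+N}g(D_t-d(p_t,\theta_t))$, where $g$ is the $\mathcal N(0,\sigma^2)$ density. The factors with $t\le\tau$ do not depend on $i$.

Since $g(z+e)g(z-e)=g(z)^2\exp(-e^2/\sigma^2)$, the first part of (3.1) gives
$$f_++f_-\ \ge\ 2\sqrt{f_+f_-}\ =\ 2f_0\exp\left(-\frac{h^2S_0}{2\sigma^2}\right).\tag{A.1}$$
Since $(p-x)^2+(p-x')^2\ge(x-x')^2/2$, the second part gives
$$S_0+S_\pm\ \ge\ \gamma^2h^2N/2.\tag{A.2}$$

We claim that, at every point of $\mathbb R^{\tau+N}$,
$$f_0S_0+f_+S_++f_-S_-\ \ge\ f_0\cdot\left(\frac{\sigma^2}{h^2}\wedge\frac{\gamma^2h^2N}{2}\right).\tag{A.3}$$
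If $S_0\ge\sigma^2/h^2$, the first term on the left suffices. Otherwise (A.1) gives $f_++f_-\ge2e^{-1/2}f_0\ge f_0$. The left side of (A.3) is then at least $f_0\cdot(S_0+(S_+\wedge S_-))$, and (A.2) proves the claim.

Now integrate (A.3). The left side becomes the sum of the three expectations in the lemma, and $\int f_0=1$. The largest of the three is at least a third of the sum. Q.E.D.

**Proof of Theorem 1.** Set
$$\xi:=\Big(\frac{B}{\lambda T}\Big)^{1/3}\vee T^{-1/2}\in(0,1],\qquad h:=h_0\sqrt\xi,\qquad K:=\lceil\xi^2T\rceil\le T.$$
Split the horizon into $K$ cycles, each of length at least $\lfloor T/K\rfloor\ge T/(2K)$. Going through the cycles in order, give each the parameter value supplied by Lemma 1. Later choices do not affect the expected loss in earlier cycles.

The resulting sequence is nonrandom and changes at most $K-1$ times. Any two of its values have squared distance at most $\|y_+-y_-\|^2\le\lambda\xi$. Thus $V_{\boldsymbol\theta}(T)\le(K-1)\lambda\xi$. This is zero if $\xi=T^{-1/2}$, and is at most $\lambda\xi^3T=B$ otherwise. So the sequence respects the budget, and (2.1) and Lemma 1 give
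$$\mathcal R^\pi(T,B)\ \ge\ \frac{K}{3u^2}\left(\frac{\sigma^2}{h^2}\wedge\frac{\gamma^2h^2T}{4K}\right)\ \ge\ \frac{1}{3u^2}\left(\frac{\sigma^2}{h_0^2}\wedge\frac{\gamma^2h_0^2}{4}\right)\xi T.$$
Finally, $\xi T=(\lambda^{-1/3}B^{1/3}T^{2/3})\vee T^{1/2}$. Q.E.D.

## Appendix B: Proof of the upper bounds in Section 3.

**Proof of Lemma 2.** Fix a period $t\notin\mathcal X$ satisfying (i) and (ii). Up to a term free of $\theta$, the objective in (3.2) equals $\sum_iW_{ti}(\bar D_{ti}-d(x_i,\theta))^2$. The linear map $\theta\mapsto(d(x_1,\theta),d(x_2,\theta))$ is invertible, so $d(x_i,\hat\theta_t)=\bar D_{ti}$ for $i=1,2$. The inverse of that map is Lipschitz, as are the projection onto $\Theta$ and the function $\varphi$ on $\Theta$. Hence, for a constant $C_1$,
$$\text{loss in period }t\ \le\ C_1\sum_{i=1}^2\big(\bar D_{ti}-d(x_i,\theta_t)\big)^2.\tag{B.1}$$

Write $V=V_{\boldsymbol\theta}$, a nondecreasing function. For $1\le s<t$, take a sequence of periods attaining $V(s)$, append $s$ if it is absent, and then append $t$. This shows that
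$$\|\theta_t-\theta_s\|^2\le V(t)-V(s).\tag{B.2}$$

Fix $i$ and put $v_s=w_{ts}/W_{ti}$ for $s\in\mathcal X_i$, $s<t$. These numbers sum to one, so
$$\bar D_{ti}-d(x_i,\theta_t)=\sum_sv_s\epsilon_s+\sum_sv_s\,d(x_i,\theta_s-\theta_t).$$
The first sum has mean zero and variance $\sigma^2\sum_sv_s^2\le\sigma^2\omega$. The second is a nonrandom average over periods $s\ge t-L$. Using $d(x_i,\theta)^2\le(1+u^2)\|\theta\|^2$ and (B.2), we obtain
$$\mathbb E\big(\bar D_{ti}-d(x_i,\theta_t)\big)^2\le\sigma^2\omega+(1+u^2)\big(V(t)-V(t-L)\big).$$
The differences on the right are nonnegative, and they telescope:
$$\sum_{t=1}^T\big(V(t)-V(t-L)\big)=\sum_{t=T-L+1}^{T}V(t)\le L\,V(T).$$
Sum the expectation of (B.1) over these periods, and bound the loss in each of the remaining periods, at most $N_0$ in number, by $(u/\ell)^2$. Q.E.D.

**Proof of Theorem 2.** We first allow any $n\ge2$ and $\rho\in(0,1]$. Set aside the first $n^2$ periods and all test periods, so that $N_0=n^2+2\lceil T/n\rceil$. Every other period $t$ is preceded by at least $n$ tests at each price. The $j$th most recent of these, at time $s$, satisfies $t-s\le jn$.

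For the weights (3.3), Lemma 2 therefore applies with $\omega=1/n$ and $L=n^2+1$.

The weights (3.4) are at most $2$ (under either convention for $0^0$). At each price, the latest $\lfloor n/2\rfloor\ge n/3$ tests have age at most $n^2/2$, and hence weight at least $2^{-1/\mu}$. So we may take $\omega=6\cdot2^{1/\mu}/n$. If $a\ge n^2/(1-2^{-\mu})$, then $a\ge2$ and
$$a-\rho a^{1-\mu}\ge a(1-2^{-\mu})\ge n^2,$$
so the weight is zero. Since $a\ge t-s-2$, we may take $L=2+\lceil n^2/(1-2^{-\mu})\rceil$.

In both cases Lemma 2 gives
$$\Delta^\pi_{\boldsymbol\theta}(T)\le C_2\big(n^2+T/n+n^2\,V_{\boldsymbol\theta}(T)\big),\tag{B.3}$$
with $C_2$ independent of $n$ and $\rho$. Now use $\kappa T^{1/3}\le n\le2\kappa T^{1/3}$. Q.E.D.

**Proof of Theorem 3.** There are at most $2n\lceil T/n^2\rceil\le2n+2T/n$ test periods. In every other period, the window (3.3) contains the $n$ tests at each price from the current block. Lemma 2, with $\omega=1/n$ and $L=n^2+1$, gives
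$$\mathcal R^\pi(T,B)\le C_3\big(n+T/n+n^2B\big).$$
Now use $\kappa(T/B)^{1/3}\le n\le2\kappa(T/B)^{1/3}$ and $(T/B)^{1/3}=(B^2T)^{-1/3}B^{1/3}T^{2/3}$. Q.E.D.

## Appendix C: Proof of Theorem 4.

We may assume $2m\le n$, since this fails for only finitely many $T$ and the loss per period is bounded. Complete the last cycle by holding the parameter constant, which can only add loss. The sequence changes at most $J:=\lfloor B/\delta^2\rfloor$ times. There are $2m\lceil T/n\rceil=O(T^{1/2}\log T)$ test periods, so it suffices to show that the other periods cost $O(T^{1/2})$.

*Step 1: a likely event.* Let $\bar\epsilon_{ik}$ be the average shock in the tests at $x_i$ in cycle $k$. Markov's inequality applied to $\exp(\pm xm\bar\epsilon_{ik})$, with $x=x_0\wedge(\eta/(2v))$, gives
$$\mathbb P\{|\bar\epsilon_{ik}|\ge\eta/2\}\le2e^{-mx\eta/4}\le2T^{-3/2}.$$
Let $G$ be the event that $|\bar\epsilon_{ik}|<\eta/2$ for both prices and all cycles in the horizon. There are at most $T$ cycles, so $\mathbb P(G^c)\le4T^{-1/2}$. Thus $G^c$ contributes $O(T^{1/2})$ to the expected loss.

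*Step 2: alarms on $G$.* Suppose two distinct values of $\boldsymbol\theta$ differ by $(\alpha,\beta)$, and put $b=\max_i|\alpha+\beta x_i|$. Solving for $\alpha$ and $\beta$ gives
$$|\alpha|\vee|\beta|\le\frac{2b\,(1\vee x_1\vee x_2)}{|x_1-x_2|}=\frac{b\,\delta}{4\eta}.$$
Since $\|(\alpha,\beta)\|\ge\delta$, we get $b\ge2\sqrt2\,\eta>2\eta$.

Call a cycle *steady* if the parameter is constant on it. On $G$, noise changes each difference $A_{ik}-A_{ik'}$ by less than $\eta$. Consequently:

(a) a steady cycle that raises no alarm has the same parameter as every earlier steady cycle of its epoch;

(b) an epoch on which the parameter is constant contains no alarm.

By (b), there are at most $J$ alarms and at most $J+1$ epochs. So at most $2J$ cycles are unsteady or raise an alarm, and together they cost $O(n)=O(T^{1/2})$.

*Step 3: the remaining cycles.* Let $\tau_e$ be the first cycle of epoch $e$, and define
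$$Z_{iej}:=\frac1j\sum_{k=\tau_e}^{\tau_e+j-1}\bar\epsilon_{ik},$$
with $Z_{iej}:=0$ if there is no epoch $e$. We use an infinite sequence of shocks, so this makes sense for every $j$, even if the epoch ends sooner. The event $\{\tau_e=k\}$ depends only on shocks before cycle $k$. Hence $\mathbb EZ_{iej}^2\le\sigma^2/(jm)$.

On $G$, consider a steady cycle with no alarm, say the $j$th cycle of epoch $e$, and a period $t\notin\mathcal X$ in it. Then $\bar D_{ti}$ is the mean of $A_{ik}$ over the first $j$ cycles of the epoch. By (a), all but at most $J$ of these cycles have parameter $\theta_t$ throughout. Therefore
$$|\bar D_{ti}-d(x_i,\theta_t)|\le\sqrt{(1+u^2)\lambda}\;\frac Jj+|Z_{iej}|.$$
Inequality (B.1) holds on each sample path, so it applies to the present random weights. Sum it over these periods, enlarge the sum to all $e\le J+1$ and $j\le T$, and drop the indicator of $G$. The expected loss from these periods is at most a constant times
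$$n(J+1)\sum_{j=1}^T\left(\frac{J^2}{j^2}+\frac{\sigma^2}{jm}\right)\le n(J+1)\left(2J^2+\frac{\sigma^2(1+\log T)}{m}\right)=O(T^{1/2}).$$
Q.E.D.

## Appendix D: Proof of the results in Section 5.

**Proof of Theorem 5.** Apply Theorem 1 with the budget $(B\wedge\lambda)T^\nu$, which exceeds neither $BT^\nu$ nor $\lambda T$. Q.E.D.

**Proof of Theorem 6.** Inequality (B.3) holds for every $n\ge2$ and $\rho\in(0,1]$. Substitute $V_{\boldsymbol\theta}(T)\le BT^\nu$ and $\kappa T^{(1-\nu)/3}\le n\le2\kappa T^{(1-\nu)/3}$. Q.E.D.

## References

[1] Besbes O, Gur Y, Zeevi A (2015) Non-stationary Stochastic Optimization. *Operations Research* 63(5):1227–1244.

[2] Borell C (1977) A Note on Gauss Measures Which Agree on Small Balls. *Annales de l'Institut Henri Poincaré, Section B* 13(3):231–238.

[3] Broder J, Rusmevichientong P (2012) Dynamic Pricing under a General Parametric Choice Model. *Operations Research* 60(4):965–980.

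[4] den Boer A (2015) Tracking the Market: Dynamic Pricing and Learning in a Changing Environment. *European Journal of Operational Research* 247(3):914–927.

[5] Friz P, Victoir N (2010) *Multidimensional Stochastic Processes as Rough Paths* (Cambridge University Press, Cambridge).

[6] Harrison J, Keskin N, Zeevi A (2012) Bayesian Dynamic Pricing Policies: Learning and Earning Under a Binary Prior Distribution. *Management Science* 58(3):570–586.

[7] Hoffmann-Jørgensen J, Shepp L, Dudley R (1979) On the Lower Tail of Gaussian Seminorms. *The Annals of Probability* 7(2):319–342.

[8] Javanmard A (2017) Perishability of Data: Dynamic Pricing under Varying-Coefficient Models. arXiv:1701.03537.

[9] Jiang F, Zhao Z (2026) On Non-Stationary Dynamic Pricing: Adaptivity and Optimality. arXiv:2607.24115.

[10] Kleinberg R, Leighton T (2003) The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions. *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science* 594–605.

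[11] Keskin N, Zeevi A (2014) Dynamic Pricing with an Unknown Demand Model: Asymptotically Optimal Semi-myopic Policies. *Operations Research* 62(5):1142–1167.

[12] Keskin N, Zeevi A (2017) Chasing Demand: Learning and Earning in a Changing Environment. *Mathematics of Operations Research* 42(2):277–307.

[13] Mayo J (2026) Curvature-Matched Exploration: High-Probability $\widetilde O(\sqrt{dT})$ Regret for Adversarial Linear Bandits on the Euclidean Ball. arXiv:2611.37836.

[14] Tsybakov A (2009) *Introduction to Nonparametric Estimation* (Springer, New York).
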